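# The cost of exact nonsmooth coarse models in multilevel proximal trust-region methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel methods rely on coarse iterations whose cost is proportional to the number of coarse unknowns. In the multilevel proximal trust-region method of Baraldi, Hintermüller and Wang, however, every coarse nonsmooth term depends on all $n$ fine variables. We determine how cheaply this method can be executed for the $\ell_1$-norm, with averaging restrictions and spectral Cauchy steps. We count worst-case operations in exact real arithmetic, with the smooth part available only through an oracle at the points the method generates. If a cycle takes $N_j$ steps on a level with $n_j$ unknowns, level $0$ being the coarsest, then the optimal cost is $\max_j\min\{N_jn,\,N_0n_j\}$ up to logarithmic factors. For a coarsest grid of fixed size, this is $n^{7/6}$ for a W-cycle in two dimensions, and a V-cycle with a fixed coarsening factor costs $\Theta(n\log\log n)$. These lower bounds are unconditional. We also show that the exponential polynomials on an interval are the only separable convex penalties whose exact coarse values avoid the polynomial overhead.

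**Keywords:** multilevel methods; nonsmooth optimization; trust-region methods; arithmetic complexity; lower bounds

## 1. Introduction

We study the arithmetic cost of multilevel trust-region cycles for the problem

$$\text{minimize } F(x):=f(x)+\phi(x)\quad\text{over } x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth and possibly nonconvex and $\phi$ is convex. Our main case is $\phi=\beta\|\cdot\|_1$, the usual sparsity penalty in optimal control and network training.

Baraldi, Hintermüller and Wang [1] combine the proximal trust-region method of [2, 3] with the recursion of Gratton, Sartenaer and Toint [4], in order to compute steps more cheaply. They replace $f$ by a coarse function but keep the nonsmooth term exact: its coarse model is the restriction of $\phi$ to an affine subspace through the current iterate. If this model is evaluated on the fine grid, each coarse iteration takes order $n$ operations. A V-cycle then takes $n\log n$ operations and a two-dimensional W-cycle $n^{3/2}$, where multigrid efficiency would require $O(n)$.

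The difficulty is familiar from methods that minimize the original energy over subspaces [5, 6], and Chen, Hu and Wise [7] discuss it as a drawback of that approach. For bound constraints, Gelman and Mandel [8] avoid it by passing extreme values from level to level. For other nonsmooth terms the usual remedy is to change the coarse problem. Kornhuber [9] confines coarse corrections to a region in which the functional is smooth, and Guerra and Valkonen [10, 11] use simplified coarse terms that satisfy a subdifferential coherence condition. We are not aware of an earlier result that decides whether such a change is necessary for linear cost.

Our arguments draw on algebraic complexity. Online algebraic problems were studied by Reif and Tate [12], and Frandsen, Hansen and Miltersen [13] proved unconditional lower bounds per request for dynamic matrix-vector products. We use the classical linearization of arithmetic programs [14], a counting argument in the manner of Lupanov [15], and interpolation along a prescribed run as in [16]. The new step is to hide a sequence of matrix-vector products in the *step lengths* of a multilevel cycle.

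This work makes three contributions. All bounds are worst-case bounds for averaging restrictions.

1. For the $\ell_1$-norm and spectral Cauchy steps, we find the optimal cost of every regular cycle up to logarithmic factors (Theorem 5.4). For W-cycles in one, two and three dimensions the exponents of $n$ are $3/2$, $7/6$ and $13/12$. The model is exact real arithmetic, with the smooth part accessible only at the points the method generates. Within it, the lower bound needs no conjecture and is attained on actual runs with uniformly bounded Hessians.
2. In the same setting, a V-cycle on $r+1$ levels costs $\Theta(n\log(r+1))$ (Theorem 5.5).
3. For the task of returning coarse values along arbitrary steps, we classify all separable convex penalties (Theorem 6.2). Assuming the online matrix-vector conjecture, we also show that the W-cycle exponents persist for approximate stationarity tests along arbitrary steps (Proposition 6.3).

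These results concern the cost of executing a cycle. They do not bound the cost of solving (1) by other means.

Section 2 recalls the method, and Section 3 defines cycles and their cost. Section 4 gives the fast implementation and Section 5 the matching lower bounds. Section 6 treats particular cycles and extensions, with two proofs deferred to Appendix A.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1_D$ is the indicator vector of an index set $D$, and logarithms have base $2$.

## 2. Preliminaries

### 2.1. The hierarchy

**Assumption 2.1.** We have $r\ge1$, $n_0\ge2$, $n_i=q_in_{i-1}$ with integers $q_i\ge2$, and $n_r=n$. Level $i$ divides $\{1,\dots,n\}$ into $n_i$ consecutive *cells* of $m_i:=n/n_i$ indices. The functions $f_i\in C^2(\mathbb R^{n_i})$, with $f_r=f$, are bounded below and have bounded Hessians. Moreover, $\phi=\beta\|\cdot\|_1$ with $\beta>0$.

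Let $V_i\subset\mathbb R^n$ consist of the vectors that are constant on level-$i$ cells, and let $\Pi_i$ be the orthogonal projection onto $V_i$. The normalized cell indicators identify $V_i$ with $\mathbb R^{n_i}$. Restriction is then $\Pi_{i-1}$ and prolongation is the inclusion. Up to the numbering of the cells, these are the averaging operators of [1, Sections 6.1 and 6.2].

### 2.2. Coarse models and step acceptance

Fix $t>0$, $\kappa\in(0,1)$, $0<\eta_1<\eta_2<1$, and tolerances $\epsilon_i,\epsilon_i^h,\epsilon_i^\Delta\in(0,1)$. A *visit* to level $i$ works on $L_i=\tilde L_i+\phi_i$, where $\tilde L_r=f$ and $\phi_r=\phi$. At an iterate $x=x_{i,k}$ with $g=\nabla\tilde L_i(x)$, put

$$d=\operatorname{Prox}_{t\phi_i}(x-tg)-x,\qquad h_{i,k}=\|d\|/t .$$

The next coarser problem starts at $x_{i-1,0}=\Pi_{i-1}x$ and is given by

$$\begin{aligned}\phi_{i-1}(y)&=\phi_i(x+y-x_{i-1,0}),\\ \tilde L_{i-1}(y)&=f_{i-1}(y)+\langle \Pi_{i-1}g-\nabla f_{i-1}(x_{i-1,0}),\,y-x_{i-1,0}\rangle .\end{aligned}\tag{2}$$

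Thus $\phi_i(y)=\phi(w+y)$ for a vector $w\perp V_i$ that is frozen during the visit. We call $z=w+x_{i,k}$ the *fine point*. It satisfies $x_{i,k}=\Pi_iz$.

The *spectral Cauchy step* [3] is $\alpha d$, where $\alpha$ minimizes

$$\tfrac12\alpha^2\langle Bd,d\rangle+\alpha\big(\langle g,d\rangle+\phi_i(x+d)-\phi_i(x)\big),\qquad 0\le\alpha\le\min\{1,\Delta_{i,k}/\|d\|\},\tag{3}$$

with $B=\nabla^2f_i(x)$. It is the first iterate of the subproblem solver [1, Algorithm 3]. With this step, the method of [1] reads as follows.

**Algorithm 1** (visit to level $i$ with outer radius $\Delta_{i+1}$, where $\Delta_{r+1}=\infty$). Set $\Delta_{i,0}=\min\{\Delta_i^s,\Delta_{i+1}\}$ and repeat for $k=0,1,\dots$:

1. *Recursive iteration.* If $i\ge1$ and $h_{i-1,0}\ge\max\{\kappa h_{i,k},\epsilon_{i-1}\}$, visit level $i-1$ with outer radius $\Delta_{i,k}$. The step $s$ is the displacement made there, and the predicted reduction is the decrease of $L_{i-1}$.
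2. *Taylor iteration.* Otherwise $s$ is the spectral Cauchy step, and the predicted reduction is $\phi_i(x)-\phi_i(x+s)-\langle g,s\rangle-\frac12\langle Bs,s\rangle$.
3. Let $\rho$ be the decrease of $L_i$ divided by the predicted reduction. Accept the trial point $x+s$ if $\rho\ge\eta_1$.
4. Return if $h_{i,k+1}\le\epsilon_i^h$ or $\|x_{i,k+1}-x_{i,0}\|>(1-\epsilon_i^\Delta)\Delta_{i+1}$.
5. Update the radius by a standard rule, which does not reduce it when $\rho\ge\eta_2$. Then cap it at $\Delta_{i+1}-\|x_{i,k+1}-x_{i,0}\|$.

**Remark 1.** We use the true proximal map of $\phi_i$. Identity (10) of [1] expresses it as a restricted fine proximal map, but that identity fails in general. For a cell of two entries with $x=(2,0)$ and $\beta=t=1$, the coarse proximal point of $\Pi x$ is $(1,1)$, whereas $\Pi\operatorname{Prox}_\phi(x)=(\frac12,\frac12)$. The lower bounds of Section 5 come from the *values* of $\phi_i$ in (3).

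## 3. Multilevel cycles and their cost

**Definition 3.1.** Let $\nu=(\nu_0,\dots,\nu_r)$ be positive integers. A run of Algorithm 1 is a *$\nu$-cycle* if

- each visit to a level $i\ge1$ consists of $\nu_i$ pairs, each a Taylor iteration followed by a recursive iteration, and
- each visit to level $0$ consists of $\nu_0$ Taylor iterations.

Level $i$ then has $N_i:=\nu_i\nu_{i+1}\cdots\nu_r$ Taylor iterations. The V-cycle has all $\nu_i=1$, and the W-cycle has all $\nu_i=2$.

**Definition 3.2.** An *implementation* is a deterministic program with unit-cost instructions $+,-,\times,\div,\sqrt{\ }$ and sign tests on real numbers. Its addresses and counters depend on the real data only through sign tests. It may depend arbitrarily on the hierarchy, on $\nu$ and on the fixed parameters, and it may use arbitrary real constants.

The program receives $x_{r,0}$ and the initial radii $\Delta_i^s$. It submits to an oracle the starting points of the visits and the trial points, in the order in which Algorithm 1 creates them, and no other points. For a level-$i$ point $y$, the oracle returns $f_i(y)$ and $\nabla f_i(y)$, and on request multiplies vectors by $\nabla^2f_i(y)$. Each number exchanged costs one operation, and the oracle's own work is free.

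We write $\operatorname{Cost}(\nu)$ for the least worst-case cost of an implementation, over all inputs that produce a $\nu$-cycle.

An implementation need not compute any value of $\phi_i$. It only has to produce the right points. We compare its cost with

$$\Gamma_0:=\sum_{i=0}^rN_in_i\qquad\text{and}\qquad \Gamma:=\max_{0\le j\le r}\min\{N_jn,\;N_0n_j\}.$$

Here $\Gamma_0$ is the *nominal cost*, which is attained up to a constant when $\phi=0$. Evaluation on the fine grid costs order $n\sum_iN_i$.

## 4. Coarse-level subproblem solvers

The proximal problem for $\phi_i$ splits into one scalar problem per cell. We solve it by a breakpoint search as in [17], with the weighted-median pivot of Johnson and Mizoguchi [18].

**Lemma 4.1.** *Let real numbers $w_p$ be stored in $k$ sorted lists of length less than $2m$, each with its prefix sums and an additive offset. Then $\sum_p|w_p+s|$ can be evaluated in $O(k\log 2m)$ operations. For $\lambda>0$, the minimizer of $\lambda(s-y)^2+\beta\sum_p|w_p+s|$ can be found in $O(k\log^22m)$ operations.*

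*Proof.* An evaluation needs one binary search per list.

For the minimization, call a breakpoint $-w_p$ *undecided* until we know on which side of the minimizer it lies. The undecided breakpoints form a window in each list, and we only keep count of the others. In each round, the pivot is the median of the window medians, weighted by the window lengths. It can be found in time linear in the number of nonempty windows [18].

A binary search in each nonempty window gives the subdifferential at the pivot. Either the pivot is the minimizer, or at least a quarter of the undecided breakpoints become decided. Once none remain, the minimizer solves a linear equation.

Round $l$ has at most $\min\{k,2km(3/4)^l\}$ nonempty windows. These numbers sum to $O(k\log 2m)$, and each window costs $O(\log 2m)$ per round. ∎

Steps on level $j$ and below preserve the order of the entries within a level-$j$ cell. One sort therefore serves a whole visit.

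**Proposition 4.2.** *Let $0\le j\le r$, $1\le m\le m_j$ and $N_{r+1}:=1$. Then*

$$\operatorname{Cost}(\nu)=O\Big(nN_{j+1}\log 2m+n\sum_{i>j}N_i+\frac nm\log^2(2m)\sum_{i\le j}N_i\Big).\tag{4}$$

*Proof.* An iteration on level $i$ constructs $\phi_{i-1}$ at most once. It evaluates $\phi_i$, $\phi_{i-1}$ and their proximal maps $O(1)$ times, and performs $O(n_i)$ further operations.

On levels $i>j$ we store the frozen vector explicitly and apply Lemma 4.1 with lists of length one. This costs $O(n)$ per iteration.

Whenever $\phi_j$ is constructed, we cut each level-$j$ cell into pieces with lengths in $[m,2m)$, sort them and form prefix sums. This costs $O(n\log2m)$ and happens $O(N_{j+1})$ times.

On a level $i<j$, the frozen vector differs from that of level $j$ by an element of $V_j$. It is therefore described by one offset per piece, and we keep these offsets on a stack. There are at most $n/m$ pieces, and $n_i\le n/m$ for $i\le j$. By Lemma 4.1, an iteration on a level $i\le j$ costs $O((n/m)\log^22m)$. ∎

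## 5. Lower bounds

### 5.1. Prescribed runs

We first show that Algorithm 1 can be steered along a prescribed path. One coarse cell acts as a clock, along which the objective decreases. The other cells hold data.

Call the last level-$0$ cell the *clock cell*, and let $D$ be the set of all other indices, so that $|D|\ge n/2$. Let $e\in V_0$ be the normalized indicator of the clock cell. Put $o_0=0$. For $i\ge1$, let $o_i\in V_i\cap V_{i-1}^\perp$ be a unit vector supported in the clock cell. Number the Taylor iterations of a $\nu$-cycle $\tau=1,\dots,T$ in order of occurrence, and let $i(\tau)$ be their levels.

A *script* consists of a vector $u_0$ supported in $D$ and, for each $\tau$, one of two instructions:

- a *move* by a vector $v_\tau\in V_{i(\tau)}$ supported in $D$, for which $c_\tau:=1$;
- a *probe*, for which $v_\tau:=5\cdot\mathbf 1_D$ and $c_\tau:=5/4$.

For $\Lambda>0$, $K:=4/\kappa$ and $M:=2TK\sqrt n$, define

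$$d_\tau=\Lambda(c_\tau e+Ko_{i(\tau)})+v_\tau,\qquad z_0=u_0+M\Lambda e,\qquad z_\tau=z_{\tau-1}+\alpha_\tau d_\tau .$$

Let $u_\tau$ be the part of $z_\tau$ in $D$. For a move, $\alpha_\tau:=1$. For a probe,

$$\alpha_\tau:=\frac{4+\mu_\tau S_\tau}5,\qquad \mu_\tau:=\frac{8\beta t}{\|d_\tau\|^2},\qquad S_\tau:=\sum_{p\in D:\ -5<u_{\tau-1,p}<0}|u_{\tau-1,p}| .\tag{5}$$

Note that $\mu_\tau\le8\beta t/\Lambda^2$, and that $\mu_\tau$ does not depend on the data. The clock records the probes:

$$\frac{\langle e,z_\tau\rangle}\Lambda=M+\tau+\frac14\sum_{\text{probes }\tau'\le\tau}\mu_{\tau'}S_{\tau'} .\tag{6}$$

The *intended run* is the $\nu$-cycle whose fine point after $\tau$ Taylor iterations is $z_\tau$. Its level-$i$ iterates have the form $y=\Pi_iz_\tau$. Each $\tau$ occurs at most once per level, since a Taylor iteration lies between any two iterates of the same level.

Put $\delta=0$ if $y$ is the last iterate of its visit, and $\delta=d_{\tau+1}\in V_i$ otherwise. With $c_{T+1}:=1$, we prescribe

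$$f_i(y)=-\frac{4K^2\Lambda^2}t(M+\tau),\qquad \nabla f_i(y)=-\frac\delta t-\beta\,\Pi_i\operatorname{sign}(z_\tau+\delta),\qquad \nabla^2f_i(y)=\frac{c_{\tau+1}}tI.\tag{7}$$

**Lemma 5.1.** *Let $U>0$. For all sufficiently large $\Lambda$, there are initial radii with the following property. Consider any script for which $\|u_\tau\|,\|v_\tau\|\le U$ and neither $u_\tau$ nor $u_{\tau-1}+v_\tau$ has a zero entry in $D$. Then there are bounded functions $f_i\in C^\infty$ such that:*

1. *(7) holds, and $\|\nabla^2f_i\|\le C/(\kappa^2t)$ everywhere, with an absolute constant $C$;*
2. *$f_{i-1}(y)=f_i(y,0)$, as required in [1, Definition 3.3];*
3. *Algorithm 1, started at $z_0$, performs the intended run, with $\rho\ge1$ in every iteration.*

*Proof.* Take $\Lambda$ so large that $\Lambda>t$, that $U+2\beta t\sqrt n\le\Lambda/2$, and that the sum in (6) is at most $1$. The last condition can be met because $S_\tau\le\sqrt n\,U$. Then $\alpha_\tau\le1$, and

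$$\Lambda\le\|d_\tau\|\le2K\Lambda,\qquad t\|\nabla f_i(y)\|\le2K\Lambda\tag{8}$$

for the gradients in (7). By the choice of $M$, all clock entries of $z_\tau$ and $z_{\tau-1}+d_\tau$ are positive.

*Interpolation.* Let $\Psi$ be smooth, zero on $(-\infty,1]$, the identity on $[2,M+T+1]$ and eventually constant, with $|\Psi''|$ bounded by an absolute constant. Let $\chi$ be a fixed radial cutoff, equal to $1$ near $0$ and supported in the ball of radius $1/4$. Define

$$G_i(x)=-\frac{4K^2\Lambda^2}t\,\Psi\Big(\frac{\langle e,x\rangle}\Lambda\Big)+\sum_y\chi\Big(\frac{x-y}\Lambda\Big)P_y(x).$$

The sum runs over the intended level-$i$ iterates, and $P_y$ is the quadratic polynomial that makes $G_i$ satisfy (7) at $y$. By (6), these iterates are at least $\Lambda$ apart, so the cutoffs have disjoint supports. By (6) and (8), the value, gradient and Hessian of $P_y$ at $y$ are $O(K^2\Lambda^2/t)$, $O(K^2\Lambda/t)$ and $O(1/t)$. Hence $\|\nabla^2G_i\|=O(K^2/t)$.

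Now set $f_0=G_0$ and $f_i(x)=G_i(x)+f_{i-1}(x')$, where $x'$ consists of the first $n_{i-1}$ coordinates of $x\in\mathbb R^{n_i}$. None of these is a clock coordinate, and $G_i$ vanishes where $\langle e,x\rangle\le\Lambda$. This gives item 2. It also shows, by induction, that $f_i$ vanishes on the ball of radius $\Lambda$ about the origin.

On the supports of the cutoffs, $\|x'\|\le U+\Lambda/4<\Lambda$, so $f_i=G_i$ nearby. Elsewhere $f_i$ is a sum of two functions of disjoint sets of variables, and its Hessian is block diagonal. Item 1 follows by induction.

We prove item 3 by induction along the run.

*Radii.* The intended path has length at most $H:=2K\Lambda T$. Choose all $\Delta_i^s\ge rH+H/(1-\max_l\epsilon_l^\Delta)$. As long as $\rho\ge1$, the radii on level $i$ are at least $\min_l\Delta_l^s-(r-i)H$. So no step is truncated, and no visit ends at the trust-region boundary.

*Proximal steps.* At a recursive iteration, the prescribed gradient on level $i-1$ is the projection of the one on level $i$. The linear term in (2) therefore vanishes, and $\tilde L_i=f_i$ throughout. Since $\beta\Pi_i\operatorname{sign}(z_\tau+\delta)\in\partial\phi_i(y+\delta)$, formula (7) gives

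$$\operatorname{Prox}_{t\phi_i}(y-t\nabla f_i(y))=y+\delta .$$

Thus $h=0$ at the last iterate of a visit, and $h\ge\Lambda/t>1$ at every other iterate. Visits therefore end as intended.

*Model choice.* Before an intended recursive iteration, both levels have the proximal step $\delta$. So $h_{i-1,0}=h_{i,k}>1$, and the test is passed.

Before an intended Taylor iteration on a level $i\ge1$, we have $th_{i,k}\ge K\Lambda$. Subgradients of $\phi_{i-1}$ have norm at most $\beta\sqrt n$, and $\Pi_{i-1}o_i=0$. Hence

$$th_{i-1,0}\le\|\Pi_{i-1}\delta\|+2\beta t\sqrt n\le2\Lambda<\kappa K\Lambda ,$$

and the test fails.

*Step lengths.* Consider Taylor iteration $\tau$, and write $z=z_{\tau-1}$, $d=d_\tau$. By (7),

$$-\big(\langle g,d\rangle+\phi(z+d)-\phi(z)\big)=\frac{\|d\|^2}t+\beta\big(\|z\|_1-\langle\operatorname{sign}(z+d),z\rangle\big)=\frac{\|d\|^2}t+2\beta S,$$

where $S$ is the sum of $|z_p|$ over the entries that change sign. The minimizer of (3) is therefore $\min\{1,(1+2\beta tS/\|d\|^2)/c_\tau\}$, which equals $\alpha_\tau$.

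*Acceptance.* In a Taylor iteration the predicted reduction is positive, by (3) and the convexity of $\phi_i$. By (7) and (8), the actual reduction exceeds it by at least $4K^2\Lambda^2/t-\|g\|\|d\|\ge0$. In a recursive iteration the two reductions are equal, because the values in (7) depend only on $\tau$. ∎

The radii in Lemma 5.1 are large. If they are to be prescribed instead, multiply $x$, $\beta$, the radii and the tolerances $\epsilon_i,\epsilon_i^h$ by a small $\lambda$, and replace $f_i$ by $\lambda^2f_i(\cdot/\lambda)$. This leaves the Hessian bound unchanged.

Next we arrange the data in layers, so that each probe reads one layer.

**Lemma 5.2.** *Let $\Lambda^2\ge96\beta tn$. Suppose that at some time*

$$u_p=2-4\pi(p)+\sigma_p\qquad(p\in D),$$

*with integers $\pi(p)\ge0$ and $|\sigma_p|<1/4$, and that $u$ is then changed only by probes. After $k$ probes, $u$ has increased by $(4k+\omega_k)\mathbf 1_D$, where $\omega_0=0$ and*

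$$\omega_k=\omega_{k-1}+\mu\sum_{p:\,\pi(p)=k}(2-\sigma_p-\omega_{k-1})\in[0,\tfrac14].\tag{9}$$

*Here $\mu$ is the factor in (5) for the $k$-th probe. The entries of $u$ and $u+5\cdot\mathbf 1_D$ in $D$ are nonzero, and their signs do not depend on $\sigma$.*

*Proof.* Suppose that $\omega_{k-1}\in[0,\frac14]$. Before the $k$-th probe, $u_p$ is within $\frac12$ of $4(k-\pi(p))-2$. This determines the signs, and shows that $u_p\in(-5,0)$ exactly when $\pi(p)=k$. Now (5) gives the recursion. Each index contributes to at most one probe, and its term lies in $(0,3)$. So $0\le\omega_k\le3n\cdot8\beta t/\Lambda^2\le\frac14$. ∎

### 5.2. General cycles

A *linear program of length $L$* is a list of vectors in $\mathbb R^b$. It starts with the $b$ unit vectors and continues with $L$ vectors, each a real linear combination of two earlier ones. It *generates* $J\in\mathbb R^{a\times b}$ if its last $a$ vectors are the rows of $J$.

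We use Warren's theorem [19]: if $P\ge Q$, then $P$ real polynomials of degree at most $L$ in $Q$ variables attain at most $(11LP/Q)^Q$ sign vectors in $\{-1,1\}^P$. For arbitrary $P$ and $Q$, the number is therefore at most $(11LP)^Q$.

**Lemma 5.3.** *Let $ab\le n$ with $n\ge4$, and let $\mathcal A$ be an affine map of $\mathbb R^{a\times b}$ into itself. There is $X\in\{0,1\}^{a\times b}$ with the following property. If all entries of $\mathcal A(J)-X$ have modulus less than $\frac12$, then every linear program generating $J$ has length at least $ab/(12\log n)$.*

*Proof.* Suppose that every $X$ is obtained in this way from a program of length at most $L$. By padding, we may take the length to be exactly $L$. If $L>n$ there is nothing to prove.

There are at most $(L+b)^{2L}$ ways to choose the operands. For each choice, the entries of $\mathcal A(J)$ are polynomials of degree at most $L$ in the $2L$ coefficients. The signs of these entries minus $\frac12$ determine $X$. Hence

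$$2^{ab}\le\big((L+b)\cdot11Lab\big)^{2L}\le(22n^3)^{2L}\le n^{12L}.\qquad∎$$

**Theorem 5.4.** *Under Assumption 2.1 and in the model of Definition 3.2, every $\nu$ satisfies*

$$\frac{\Gamma}{48\log n}\le\operatorname{Cost}(\nu)\le C\,\Gamma\log^3n$$

*with an absolute constant $C$. The lower bound holds already for inputs with the properties listed in Lemma 5.1.*

*Proof.* For the upper bound, let $j$ be the largest level with $N_0n_j\le N_jn$; level $0$ has this property. Then $N_0n_j\le\Gamma$. Also $N_{j+1}n\le\Gamma$, by the maximality of $j$ if $j<r$ and trivially if $j=r$. Apply (4) with $m=m_j$, using $r\le\log n$ and the monotonicity of $N_i$.

For the lower bound, we show that the cost is at least $\min\{N_jn,N_0n_j\}/(48\log n)$ for each $j$. For $j=0$ this holds because $N_0$ points with $n_0$ coordinates are submitted. Let $j\ge1$.

*The instances.* Let $a=\min\{m_j,N_0/N_j\}$, and let $b\ge n_j/2$ be the number of level-$j$ cells in $D$. Take $X$ from Lemma 5.3 with $\mathcal A$ the identity. If $p$ is the $k$-th index of the $c$-th cell, with $k\le a$ and $X_{kc}=1$, put $\pi(p)=k$. Otherwise put $\pi(p)=0$. Let $u_{0,p}=2-4\pi(p)$.

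An *epoch* is a Taylor iteration on level $j$ together with the recursive iteration that follows it. There are $N_j$ epochs, and each contains $N_0/N_j\ge a$ iterations on level $0$.

Epoch $\ell$ has a parameter $\sigma^\ell\in(-\frac14,\frac14)^b$, which we also read as a vector that is constant on each level-$j$ cell of $D$. The script is as follows.

- The level-$j$ Taylor iteration of epoch $\ell$ moves $u$ to $u_0+\sigma^\ell$.
- The first $a$ level-$0$ iterations of each epoch are probes.
- All other Taylor iterations are moves by $0$.

This is a valid script, because $u-u_0$ always lies in $V_j$. By Lemma 5.2, the hypotheses of Lemma 5.1 hold with a bound $U$ that is independent of $\Lambda$ and of $\sigma=(\sigma^\ell)_\ell$. Fix one $\Lambda$ and one set of radii for all $\sigma$.

*The oracle.* The signs in (7) do not depend on $\sigma$. So the function values, Hessians and gradients returned are constants, except for the gradients whose $\delta$ is the direction of a level-$j$ Taylor iteration. In epoch $\ell$, each coordinate of such a gradient is a constant multiple of one coordinate of $\sigma^\ell$, plus a function of $\sigma^1,\dots,\sigma^{\ell-1}$.

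Let *window* $\ell$ be the part of the computation that begins with the first answer involving $\sigma^\ell$. It ends just before the first answer involving $\sigma^{\ell+1}$, or at the end of the run. The trial points of all $a$ probes of epoch $\ell$ are submitted in window $\ell$.

*Linearization.* Consider an implementation with finite worst-case cost. There is a nonempty open set of parameters $\sigma$ on which it executes a single sequence of instructions and all its numbers are analytic functions of $\sigma$. To find this set, follow the program. At each sign test or square root, either the argument vanishes on the whole current set, or we pass to an open subset on which it has a fixed nonzero sign. This happens only finitely often.

Fix a point of this set, and let $\nabla$ denote the gradient with respect to $\sigma^\ell$ there. Numbers computed before window $\ell$ have gradient zero. By the chain rule and the form of the oracle's answers, each number produced in the window has a gradient that is a linear combination of at most two earlier gradients or unit vectors. If the window has $T_\ell$ operations, these gradients form a linear program of length at most $T_\ell$.

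By (6), the last coordinate of the trial point of the $k$-th probe has gradient $(\Lambda/4)\nabla\omega_k$. Let $X_k$ be the $k$-th row of $X$ and $\xi_k$ the sum of its entries. Differentiating (9) gives

$$\mu X_k=(1-\mu\xi_k)\nabla\omega_{k-1}-\nabla\omega_k .$$

So $a$ further linear combinations generate $X$, and Lemma 5.3 gives $T_\ell+a\ge ab/(12\log n)$. Also $T_\ell\ge a$, since $a$ points are submitted. Thus $T_\ell\ge ab/(24\log n)$.

The windows are disjoint, and $N_jab\ge\frac12\min\{N_jn,N_0n_j\}$. Summing over $\ell$ completes the proof. ∎

### 5.3. V-cycles

For the V-cycle we have $\Gamma=n$, so the logarithmic factors decide whether linear cost is possible. The following argument resembles the lower bound for multiple selection [20], but it must also account for the information supplied by the oracle.

**Theorem 5.5.** *Under Assumption 2.1 and in the model of Definition 3.2,*

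$$\tfrac1{28}\,n\log(r+1)\le\operatorname{Cost}(1,\dots,1)\le C\,n\log(r+1)$$

*with an absolute constant $C$.*

*Proof.* For the upper bound, take $m=(r+1)^2$ and the largest $j$ with $m_j\ge m$. Since $m_i\ge2^{r-i}$, only $O(\log m)$ levels lie above $j$, and (4) gives the claim. If there is no such $j$, then $r\le5$, and we use (4) with $j=r$ and $m=1$.

For the lower bound, let all $r+1$ Taylor iterations be probes. For each map $\pi:D\to\{1,\dots,r+1\}$, let $u_0$ range over the open cube in Lemma 5.2. Fix one $\Lambda$ and one set of radii for all these scripts.

On each cube, the submitted points are affine functions of $u_0$. By (6) they determine the affine functions $\omega_k$. By (9), $\pi(p)$ is the least $k$ for which $\omega_k$ depends on $u_{0,p}$. Hence the $(r+1)^{|D|}$ maps $\pi$ give different lists of affine functions.

The function values and Hessians in (7) are the same for all $\pi$. Each level has at most three iterates. A gradient on level $i$ is constant on each cube, and is determined by the number of positive entries of $z_\tau+\delta$ in each cell. As $\log(m+1)/m$ is decreasing, the number of possible lists of gradients is at most

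$$\prod_{i=0}^r(m_i+1)^{3n_i}\le2^{\,3n\sum_{k\ge0}(k+1)2^{-k}}=2^{12n}.$$

Let $\Theta$ be the worst-case cost of an implementation. As in the previous proof, choose a ball in each cube on which the instruction sequence is fixed and all numbers are analytic. These numbers generate a field of meromorphic functions that contains the field $\mathbb R(u_0)$ of rational functions.

Call two maps $\pi$ *equivalent* after $s$ instructions if they have the same list of gradients and the same instructions so far, and an isomorphism over $\mathbb R(u_0)$ between their fields matches the numbers computed so far. One more instruction affects an equivalence class as follows.

- An arithmetic operation or an oracle answer does not split it.
- A sign test splits it into at most three classes.
- A square root splits it into at most two if the radicand is already a square in the field. Otherwise the isomorphisms extend, and the class does not split.

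At the end there are at most $2^{12n}3^\Theta$ classes. Equivalent maps submit the same affine functions, so each class has one member. Thus $\frac n2\log(r+1)\le12n+\Theta\log3$. A fine point is submitted, so $\Theta\ge n$, and the claim follows. ∎

## 6. Applications and extensions

### 6.1. W-cycles and other schedules

**Corollary 6.1.** *In the setting of Theorem 5.4, fix $n_0$, and let $q_i=q$ and $\nu_i=\bar\nu\ge2$ for all $i$, with $q$ and $\bar\nu$ fixed. Put $\theta=\log\bar\nu/\log q$. Up to logarithmic factors,*

$$\operatorname{Cost}(\nu)\asymp n^{1+\theta^2/(1+\theta)} .$$

*Proof.* We have $N_j\asymp(n/n_j)^\theta$. The two terms in $\Gamma$ are of order $n^{1+\theta}n_j^{-\theta}$ and $n^\theta n_j$. They balance at $n_j\asymp n^{1/(1+\theta)}$. ∎

Algorithm 1 does not fix its recursion pattern in advance, so other schedules matter too. With two levels, $\Gamma\le\Gamma_0$ and the overhead is at most polylogarithmic. In general, bounding the minimum by the geometric mean gives $\Gamma\le\Gamma_0\sqrt{n/n_0}$.

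Three levels already attain this order. For even $k\ge4$, take $(n_0,n_1,n_2)=(2,k,k^2)$ and $\nu=(k,k,1)$. Then $\Gamma_0=4n$ and $\Gamma=n^{3/2}$.

### 6.2. Other separable penalties

Let $\phi(x)=\sum_p\psi(x_p)$, where $\psi$ is closed and convex and its domain has nonempty interior $I$. In the *value problem*, a program receives $z_0$ and then arbitrary steps $s_\tau\in V_{i(\tau)}$, in the order of the Taylor iterations of a $\nu$-cycle. Each step is given by its $n_{i(\tau)}$ coordinates. Before seeing the next step, the program must return $\phi(z_0+s_1+\dots+s_\tau)$, which is the value of the current coarse model. We add $\exp$, $\log$, $\sin$ and $\cos$ to the instructions.

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients. These functions are classically characterized by having a finite-dimensional span of translates [21].

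**Theorem 6.2.** *Consider the hierarchy of Assumption 2.1. If $\psi$ is an exponential polynomial on $I$, the value problem can be solved in $O(\Gamma_0)$ operations, with a constant depending on $\psi$. Otherwise it requires at least $\Gamma/(24\log n)$ operations in the worst case.*

Bound constraints and quadratic costs fall under the first case. The $\ell_1$-norm, the Huber function, $\sqrt{s^2+\varepsilon^2}$, the entropy and the logarithmic barrier fall under the second. In particular, the usual smoothings of the $\ell_1$-norm do not remove the overhead.

### 6.3. Inexact stationarity tests

The preceding bounds concern exact results. A conditional bound also covers approximate ones.

The online matrix-vector conjecture [22] concerns a Boolean $N\times N$ matrix and $N$ Boolean vectors that arrive one at a time. It asserts that no randomized word-RAM algorithm with error probability at most $1/3$ returns each Boolean product before the next vector arrives in total time $O(N^{3-\varepsilon})$, for any $\varepsilon>0$.

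In the *stationarity problem*, $\phi=\|\cdot\|_1$ and $t=1$. Steps arrive as in the value problem, and all entries are rationals with $O(\log n)$ bits. After a level-$0$ step, the program may be given $g\in V_0$. It must then distinguish $h=0$ from $h\ge n^{-1/2}$, where $h=\|y-\operatorname{Prox}_{\phi_0}(y-g)\|$ at the current level-$0$ point $y$.

**Proposition 6.3.** *Assume the online matrix-vector conjecture. Let $n_0=2$, and fix $2\le\bar\nu\le q$ as in Corollary 6.1. For no $\varepsilon>0$ can a randomized word-RAM algorithm solve the stationarity problem in time $O(n^{1+\theta^2/(1+\theta)-\varepsilon})$ with error probability at most $1/3$.*

This covers every approximation of $h$ within a constant factor. Unlike Theorem 5.4, it concerns arbitrary steps rather than runs of Algorithm 1.

### 6.4. Cost summary

Table 1 lists the orders of growth for the $\ell_1$-norm with $n_0$ fixed. In the last column, the V-cycle entry is sharp up to constants and the others up to logarithmic factors.

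**Table 1.** Operations per cycle.

| Cycle | Nominal | Fine-grid evaluation | Optimal |
|---|---|---|---|
| V-cycle, fixed $q$ | $n$ | $n\log n$ | $n\log\log n$ |
| W-cycle, 1D ($q=2$) | $n\log n$ | $n^2$ | $n^{3/2}$ |
| W-cycle, 2D ($q=4$) | $n$ | $n^{3/2}$ | $n^{7/6}$ |
| W-cycle, 3D ($q=8$) | $n$ | $n^{4/3}$ | $n^{13/12}$ |
| Three levels (Section 6.1) | $n$ | $n^2$ | $n^{3/2}$ |

## 7. Conclusion

For the $\ell_1$-norm and averaging restrictions, the exact coarse models of [1] can be handled considerably faster than by fine-grid evaluation, by sorting on one intermediate level. In our model of computation, this is optimal up to constants for V-cycles and up to logarithmic factors for all regular cycles. Neither V-cycles nor W-cycles with spectral Cauchy steps reach linear worst-case cost.

Two questions remain open: the logarithmic gap in Theorem 5.4, and the optimal cost when the coarse terms are needed only to a mesh-independent tolerance.

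## Appendix A. Additional proofs

### A.1. Proof of Theorem 6.2

Suppose first that $\psi$ agrees on $I$ with an exponential polynomial $\hat\psi$. Since $\psi$ is closed and convex, the two agree on all of $\operatorname{dom}\psi$. The translates of $\hat\psi$ span a finite-dimensional space. Translation by $s$ acts on this space by a matrix whose entries are exponential polynomials in $s$.

For each cell of the current level, store the coordinates of $s\mapsto\sum_{p\in\text{cell}}\hat\psi(z_p+s)$ in this space, together with the least and greatest $z_p$. A step translates these data. A descent merges the data of the subcells, and a return applies the accumulated shift. Each of these costs $O(n_i)$ on level $i$. The required value is the sum of the stored functions at $s=0$ if all extreme values lie in $\operatorname{dom}\psi$, and $+\infty$ otherwise. The total cost is $O(\Gamma_0)$.

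Now suppose that $\psi$ is not an exponential polynomial on $I$. By analytic continuation, it is not one on some open interval $I'$ with compact closure in $I$. We claim that for every $a\ge1$ there are $w_0,\dots,w_a\in I'$ and $s_1,\dots,s_a$ such that $\psi$ is differentiable at all $w_l+s_k\in I$ and

$$Y:=\big[\psi'(w_l+s_k)-\psi'(w_0+s_k)\big]_{k,l=1}^a\quad\text{is invertible.}$$

Suppose that $\det[\psi'(w_l+s_k)]_{k,l=0}^a$ vanished for almost all $w\in(I')^{a+1}$ and almost all small $s$. Integrate against test functions $\zeta_l(w_l)$ on $I'$. The result is smooth in $s$, and we differentiate it $k$ times in $s_k$ at $s=0$, for each $k$. This gives $\det[\langle\psi^{(k+1)},\zeta_l\rangle]_{k,l=0}^a=0$ for all test functions. The distributions $\psi',\dots,\psi^{(a+1)}$ would then be linearly dependent on $I'$, a contradiction.

So the determinant is nonzero on a set of positive measure. As $\psi$ has only countably many kinks, we may choose a point of this set that avoids them. Subtracting column $0$ from the others and keeping $a$ suitable rows proves the claim.

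Fix $j\ge1$; the case $j=0$ is settled by the size of the input. Put $a=\min\{m_j,N_0/N_j\}$ and $b=n_j$. Let $J_0$ have the entries $(J_0)_{kc}=m_j\psi'(w_0+s_k)$, and take $X$ from Lemma 5.3 with $\mathcal A(J)=Y^{-1}(J-J_0)$.

Let the $l$-th entry of $z_0$ in level-$j$ cell $c$ be $w_l$ if $l\le a$ and $X_{lc}=1$. Let all other entries be $w_0$. In epoch $\ell$, the level-$j$ step leads to $z_0+\sigma^\ell$, and for $k\le a$ the $k$-th level-$0$ step leads to $z_0+\sigma^\ell+s_k\mathbf 1$. All other steps are zero.

The right derivative of the $k$-th of these values with respect to $\sigma_c^\ell$ is

$$J_{kc}=\sum_{p\in\text{cell }c}\psi'_+(z_{0,p}+\sigma_c^\ell+s_k).$$

Since $\psi'_+$ is continuous wherever $\psi$ is differentiable, $J\to J_0+YX$ as $\sigma^\ell\to0$. Restrict all $\sigma^\ell$ to a cube so small that the entries of $\mathcal A(J)-X$ have modulus less than $\frac12$.

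The linearization in the proof of Theorem 5.4 applies, because the new instructions are analytic. It yields a linear program of length at most $T_\ell+a\le2T_\ell$ that generates $J$. Hence the cost is at least

$$\frac{N_jab}{24\log n}=\frac{\min\{N_jn,N_0n_j\}}{24\log n}.\qquad∎$$

### A.2. Proof of Proposition 6.3

Given a large $N$, take the least $j$ with $n_j\ge N$, and let $r=j+\lfloor\theta j\rfloor$. Then $a:=m_j\le\bar\nu^{\,j}=N_0/N_j$, and

$$a\asymp N^\theta,\qquad N_j\asymp N^{\theta^2},\qquad n\asymp Na,\qquad n^{1+\theta^2/(1+\theta)}\asymp NaN_j .$$

We show that one cycle multiplies a Boolean $a\times n_j$ matrix $X$ by $N_j$ vectors online.

Let the $l$-th entry of $z_0$ in cell $c$ be $2X_{lc}-1-4l$. For a vector $v$, the level-$j$ step leads to the point obtained from $z_0$ by shifting cell $c$ by $2(v_c-1)$. The first $a$ level-$0$ steps of the epoch each add $4$ to all entries. All other steps are zero.

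After the $k$-th of these steps, all entries are odd. The $l$-th entry of cell $c$ is positive exactly when $l<k$, or when $l=k$ and $X_{kc}v_c=1$. Each level-$0$ cell therefore has $(k-1)n_j/2+\xi$ positive entries, where $\xi$ counts its subcells $c$ with $X_{kc}v_c=1$.

On each level-$0$ cell, choose $g$ as minus the mean sign that the cell would have if $\xi=0$. For a shift $|s|\le1$ of that cell, the proximal objective is $\frac12m_0s^2+2\xi s$ plus a constant. So $h=0$ if the $k$-th entry of the Boolean product $Xv$ is $0$. Otherwise some cell is shifted by at least $2/m_0$, and $h\ge2/\sqrt{m_0}\ge n^{-1/2}$.

Now cut the $N\times N$ matrix into strips of $a$ rows, padding with zeros, and cut the sequence of vectors into batches of $N_j$. Run one cycle for each strip and batch, interleaving the strips so that the answers are produced online. Repeat each cycle $O(\log N)$ times and take majorities.

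Since $\theta\le1$, there are $O(N^2\log N/(aN_j))$ cycles, and generating the input of each takes time $O(n\log n)$. An algorithm with the excluded running time would thus give total time $O(N^{3-\varepsilon}\log N+N^{3-\theta^2}\log^2N)$, contradicting the conjecture. ∎
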